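\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\bi}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathrm{var}}

\begin{document}

\title{The Most Asymmetric Distribution in Energy Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A distribution with a finite mean is centrally symmetric exactly when its energy distance to one of its point reflections is zero. We determine how far it can be from its nearest reflection. For i.i.d.\ vectors $\bi X,\bi X'$ with a finite mean in Euclidean space, we prove that
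$$\min_{\bi\mu}\E\|\bi X+\bi X'-2\bi\mu\|\le\sqrt2\,\E\|\bi X-\bi X'\|.$$
The constant is sharp in every dimension. Apart from point masses, equality holds only for two-point distributions with weights $1/\sqrt2$ and $1-1/\sqrt2$. The gap in the inequality is comparable to the Wasserstein distance from this extremal family, with constants free of the dimension. We also show that any two distributions with finite means can be translated so that their energy distance is at most the larger of their Gini mean differences, and that this bound is sharp.

\vskip.2cm
\noindent{\bf Keywords:} Central symmetry, Distance skewness, Energy distance, Gini mean difference, Hodges--Lehmann center, Sharp inequality
\end{abstract}

\section{Introduction}
\noindent
A measure of asymmetry is hard to interpret until its range is known. For the standardized difference between the mean and the median, the range was found by Hotelling and Solomons (\cite{HS1932}). For convex bodies, Minkowski's measure is extremal at simplices and its extreme value depends on the dimension (see \cite{Grunbaum1963}). Several notions of symmetry are in use for multivariate distributions (\cite{Serfling2006}). We are concerned with central symmetry, which means that $\bi X-\bi\mu$ and $\bi\mu-\bi X$ have the same distribution for some $\bi\mu$, and with the measure of asymmetry given by the energy distance (\cite{SR2013}).

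\begin{definition}[Energy distance]
Let $\bi X,\bi X'\sim F$ and $\bi Y,\bi Y'\sim G$ be independent vectors in $\mathbb R^d$ with finite means, and let $\|\cdot\|$ be the Euclidean norm. The energy distance is
$$\mathcal E(\bi X,\bi Y)=2\E\|\bi X-\bi Y\|-\E\|\bi X-\bi X'\|-\E\|\bi Y-\bi Y'\|.$$
\end{definition}

Buja, Logan, Reeds and Shepp (\cite{Buja1994}) proved that
\begin{align}\label{lower}
\E\|\bi X-\bi X'\|\le\E\|\bi X+\bi X'\|,
\end{align}
and Sz\'ekely and M\'ori (\cite{SM2001}) showed that equality characterizes symmetry about $\bi0$. Sang and Dang (\cite{SD2019}) estimate the two sides of (\ref{lower}) by separate $U$-statistics and compare them by jackknife empirical likelihood. They take the center as given and suggest profiling it out when it is unknown.

Their two parameters can differ because the distribution is skewed, or because the center is misplaced. A misplaced center can make the ratio of the parameters arbitrarily large. This leads to our question. \emph{How large can the ratio remain after the center has been profiled out, and which distribution is the most asymmetric?}

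The triangle inequality bounds the profiled ratio by $2$, and we know of no better bound in the literature. Lifshits, Schilling and Tyurin (\cite{LST2013}) extend the lower bound (\ref{lower}) to negative definite functions. The work closest in spirit is that of Naor and Oleszkiewicz (\cite{NO2019}), who find sharp constants for comparing $\inf_{\bi z}\E(\|\bi X-\bi z\|+\|\bi Y-\bi z\|)$ with $\E\|\bi X-\bi Y\|$. Estimates of that kind treat the two summands separately and cannot improve on $2$ here, as a symmetric two-point distribution shows. In the opposite direction, sharp lower bounds for mean absolute deviations of real i.i.d.\ sums are due to Mattner (\cite{Mattner2003}).

Assuming only a finite mean, we show that the answer is $\sqrt2$ in every dimension. The extremal distributions sit on two points, and nearly extremal distributions are close to them at the optimal linear rate. The Euclidean structure matters, since the bound fails in a three-dimensional subspace of $\ell_1$, where (\ref{lower}) still holds.

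Section 2 describes the approach and states the results, including a sharp bound for two arbitrary distributions. Section 3 evaluates the ratio in examples, and Section 4 lists some open questions. The theorems are proved in the Appendix.

\section{Methodology}

Let $\bi X,\bi X'$ be i.i.d.\ from $F$ in $\mathbb R^d$, $d\ge1$. Our only assumption is
\begin{itemize}
\item \textbf{C1.} $\E\|\bi X\|<\infty$.
\end{itemize}
Define
$$D(F)=\E\|\bi X-\bi X'\|,\qquad M(F)=\min_{\bi\mu\in\mathbb R^d}\E\|\bi X+\bi X'-2\bi\mu\|.$$
Here $D(F)$ is the Gini mean difference. A spatial median of $\bi X$ is a minimizer of $\bi c\mapsto\E\|\bi X-\bi c\|$. Thus an optimal $\bi\mu$ is a spatial median of $(\bi X+\bi X')/2$, known as a spatial Hodges--Lehmann center (\cite{Chaudhuri1992}). The energy distance from $F$ to its nearest reflection is
$$\min_{\bi\mu}\mathcal E(\bi X,2\bi\mu-\bi X)=2\{M(F)-D(F)\}.$$

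Inequality (\ref{lower}) follows from its univariate case by averaging over projections. That argument does not bound $M(F)$ from above, because the best centers of the projections need not be the projections of one point. We instead place the origin at a spatial median of $\bi X$ and cut $\bi X$ into radial layers,
$$\bi X=\int_0^\infty\frac{\bi X}{\|\bi X\|}\,1\{\|\bi X\|>t\}\,dt.$$
Each layer is given its own center and its own share of $D(F)$. The inequality for one layer involves only two real parameters, and the centers of the layers integrate to a center for $\bi X+\bi X'$.

Put $p_*=1-1/\sqrt2$. Let $\mathcal T$ be the family of distributions of $\bi a+B\bi b$, where $\bi a,\bi b\in\mathbb R^d$ and $B$ is Bernoulli$(p_*)$. The choice $\bi b=\bi0$ gives the point masses.

\begin{theorem}\label{main}
Under \textbf{C1},
$$M(F)\le\sqrt2\,D(F),$$
with equality if and only if $F\in\mathcal T$.
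\end{theorem}

The extremal weight $p_*\approx0.293$ is also the breakdown point of the Hodges--Lehmann estimator (\cite{Hodges1967}). Both arise from the equation $(1-p)^2=1/2$.

If $F$ is not a point mass, Theorem \ref{main} shows that the distance skewness $1-D(F)/\E\|\bi X+\bi X'-2\bi\mu\|$ (see \cite{SR2013}) is at most $1-1/\sqrt2$ at the best center. Equivalently, the coefficient
$$A(F)=\frac{M(F)/D(F)-1}{\sqrt2-1}$$
lies in $[0,1]$. It is invariant under translations, orthogonal maps and changes of scale. It equals $0$ exactly for centrally symmetric $F$, and $1$ exactly for the two-point members of $\mathcal T$.

The next theorem explains what values near $1$ mean. Let $W_1(F,G)$ be the infimum of $\E\|\bi X-\bi Y\|$ over all couplings of $F$ and $G$.

\begin{theorem}\label{stable}
There is an absolute constant $C$, independent of $d$ and $F$, such that under \textbf{C1} the gap $\Delta(F)=\sqrt2D(F)-M(F)$ satisfies
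$$\frac{\Delta(F)}{2+2\sqrt2}\le\inf_{T\in\mathcal T}W_1(F,T)\le C\,\Delta(F).$$
\end{theorem}

The same layers can be used to compare two distributions that are not mirror images.

\begin{theorem}\label{two}
If $\bi X\sim F$ and $\bi Y\sim G$ both satisfy \textbf{C1}, then
$$\min_{\bi c\in\mathbb R^d}\mathcal E(\bi X,\bi Y+\bi c)\le\max\{D(F),D(G)\}.$$
In every dimension, and for any prescribed values of $D(F)$ and $D(G)$, the right side is the supremum of the left side.
\end{theorem}

So two optimally aligned distributions with a common Gini mean difference $D$ can be at energy distance arbitrarily close to $D$. For mirror images the maximum is $(2\sqrt2-2)D\approx0.828D$.

\begin{remark}
Let $\theta_1=\E\|\bi X+\bi X'\|$ and $\theta_2=\E\|\bi X-\bi X'\|$ be the parameters compared in \cite{SD2019}. By Theorem \ref{main} and the triangle inequality, every Hodges--Lehmann center satisfies $2\|\bi\mu\|\ge\theta_1-\sqrt2\,\theta_2$. A ratio $\theta_1/\theta_2$ above $\sqrt2$ can therefore never be due to skewness alone.
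\end{remark}

\begin{remark}
The theorems apply to the empirical distribution $F_n$, so $A(F_n)\in[0,1]$ for every non-constant data set. By the triangle inequality, $M$ and $D$ are $2$-Lipschitz with respect to $W_1$. For an i.i.d.\ sample, \textbf{C1} gives $W_1(F_n,F)\to0$ almost surely, and hence $A(F_n)\to A(F)$ unless $F$ is a point mass.
\end{remark}

\begin{remark}
The three theorems and their proofs hold unchanged in a separable real Hilbert space. Spatial medians exist there (\cite{Kemperman1987}), and vector integrals are read as Bochner integrals.
\end{remark}

\section{Numerical Studies}

We illustrate the scale of $A(F)$ on three families. The entries of Table \ref{tab} come from the following formulas, and no simulation is involved.
\begin{itemize}
\item For two points with weights $p\le1/2$ and $q=1-p$,
$$M/D=\min\{1/q,\ (p^2+q^2)/(2pq)\}.$$
\item For equal weights on the vertices of a regular simplex in $\mathbb R^d$, the centroid is an optimal center by symmetry and convexity, and
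$$M/D=\frac{\sqrt2+\sqrt{d(d-1)}}{\sqrt{d(d+1)}}.$$
\item For the exponential distribution, $M/D=\nu^2/(1+\nu)$, where $\nu\approx1.678$ is the positive root of $(1+\nu)e^{-\nu}=1/2$.
\end{itemize}

\begin{table}[ht]
\begin{center}
\caption{The profiled ratio and the coefficient of asymmetry.}\label{tab}
\begin{tabular}{c|ccc}\hline\hline
Distribution&Parameter&$M/D$&$A$\\ \hline
&$p=0.1$&1.111&.268\\
Two points&$p=p_*$&1.414&1\\
&$p=0.4$&1.083&.201\\ \hline
&$d=2$&1.155&.373\\
Simplex vertices&$d=3$&1.115&.278\\
&$d=10$&1.039&.095\\ \hline
Exponential&&1.052&.125\\ \hline\hline
\end{tabular}
\end{center}
\end{table}

Two-point distributions attain every value of $A$ in $[0,1]$. The simplex is far from extremal, and its coefficient tends to $0$ as $d\to\infty$.

The choice of center is essential. For two points with $p<1/2$, centering at the mean gives the ratio $2q$, which tends to $2$ as $p\to0$. Centering at the median gives $1/q$, which tends to $2$ as $p\to1/2$. Neither center admits a constant below $2$.

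The choice of norm is essential too. Give the hyperplane $\{\bi x\in\mathbb R^n:\sum_i x_i=0\}$ the $\ell_1$ norm, and let $\bi X$ be uniform on the points $\bi e_i-n^{-1}\bi1$, where $n\ge2$. As in \cite{NO2019}, averaging over permutations of the coordinates shows that $\bi0$ is an optimal center in this space. The norm of a vector in the hyperplane is twice the sum of the negative parts of its coordinates, so
$$M=4(1-1/n)^2,\qquad D=2(1-1/n).$$
The ratio is $3/2$ for $n=4$ and tends to $2$ as $n\to\infty$. On the other hand, (\ref{lower}) holds in this space coordinate by coordinate.

\section{Conclusion}

For distributions with a finite mean in Euclidean space, we have found the largest possible energy distance to the nearest reflection, relative to the Gini mean difference. We have also identified the extremal and nearly extremal distributions, and obtained the sharp bound for two arbitrary distributions. The constant in Theorem \ref{stable} has not been optimized, and our proof gives a large value. The best constants for the kernels $\|\cdot\|^\alpha$ with $\alpha\in(0,2)$, $\alpha\ne1$, and for restricted classes such as log-concave distributions, are not determined here.

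\section{Appendix}

Primes denote independent copies. We call a random vector $\bi Z$ a \emph{layer} if $\|\bi Z\|\in\{0,1\}$ and its parameters
$$g=P(\bi Z\ne\bi0),\qquad\bi v=\E\bi Z$$
satisfy $g>0$ and $\|\bi v\|\le\min(g,1-g)$. Its \emph{weight} is
$$m=2g-g^2-\|\bi v\|^2.$$
Since $\|\bi v\|^2\le g(1-g)$, we have
\begin{align}\label{mbounds}
g\le m\le1,\qquad m<2g.
\end{align}
We repeatedly use $2y\le a+y^2/a$ for $a>0$, the quadratic bound behind Weiszfeld's algorithm (\cite{Weiszfeld1937}).

Write $\bi X=R\bi S$, where $R=\|\bi X\|$ and $\bi S$ is a unit vector, fixed arbitrarily when $R=0$. For $t\ge0$ let $\bi Z_t=\bi S\,1\{R>t\}$, and define $g_t,\bi v_t,m_t$ by the formulas above. These functions of $t$ are right-continuous, and
$$\bi X=\int_0^\infty\bi Z_t\,dt,\qquad\int_0^\infty g_t\,dt=\E R.$$
For $d=1$ this decomposition underlies the identity
$$\E|X+X'|-\E|X-X'|=2\int_0^\infty\{P(X>t)-P(X<-t)\}^2dt$$
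recorded in \cite{LST2013}. In general, set
$$K=\|\bi X-\bi X'\|-\max(R,R')+\min(R,R')\langle\bi S,\bi S'\rangle.$$

\begin{lemma}\label{layers}
Suppose that \textbf{C1} holds and $\bi0$ is a spatial median of $\bi X$. Then $\bi Z_t$ is a layer whenever $g_t>0$, and
\begin{align}\label{Ddec}
D(F)=\int_0^\infty m_t\,dt+\E K.
\end{align}
Moreover, with $0/0=0$,
\begin{align}\label{Kbound}
K\ge\frac{\min(R,R')^2}{4\max(R,R')}\big(1-\langle\bi S,\bi S'\rangle^2\big)\ge0.
\end{align}
\end{lemma}
\begin{proof}
The one-sided derivative of $\bi c\mapsto\E\|\bi X-\bi c\|$ at $\bi0$ in a unit direction $\bi e$ is $1-g_0-\langle\bi v_0,\bi e\rangle$. It is nonnegative for all $\bi e$, which gives the usual median condition $\|\bi v_0\|\le1-g_0$. Hence
$$\|\bi v_t\|\le\|\bi v_0\|+P(0<R\le t)\le1-g_t.$$
The bound $\|\bi v_t\|\le g_t$ is clear. By Fubini's theorem,
$$\E\max(R,R')=\int_0^\infty(2g_t-g_t^2)\,dt,\qquad
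\E\big[\min(R,R')\langle\bi S,\bi S'\rangle\big]=\int_0^\infty\|\bi v_t\|^2dt,$$
which proves (\ref{Ddec}). For (\ref{Kbound}), suppose $R\ge R'$ and put $J=R-R'\langle\bi S,\bi S'\rangle\ge0$. Then
$$\|\bi X-\bi X'\|^2-J^2=R'^2\big(1-\langle\bi S,\bi S'\rangle^2\big).$$
The claim follows because $K=\|\bi X-\bi X'\|-J$ and $\|\bi X-\bi X'\|+J\le4R$.
\end{proof}

\begin{lemma}\label{onelayer}
For a layer $\bi Z$, let $\bi c=\gamma\bi v/g$, where
$$\gamma=\begin{cases}0,&g\le p_*,\\ 2/5,&p_*<g\le3/8,\\ 3/4,&3/8<g\le1/2,\\ 2g,&g>1/2.\end{cases}$$
Then $\|\bi c\|\le2g$, and $s=\sqrt2\,m-\E\|\bi Z+\bi Z'-\bi c\|$ is nonnegative. More precisely:
\begin{itemize}
\item[(a)] if $g\le1/2$, then $s\ge\{g|g-p_*|+g^2-\|\bi v\|^2\}/800$;
\item[(b)] if $g>1/2$, then $s\ge(\var\langle\bi Z,\bi e\rangle)^2/27$ for every unit vector $\bi e$.
\end{itemize}
\end{lemma}
\begin{proof}
In all four ranges $\gamma\le2g$, so $\|\bi c\|\le2g$. Put $V=\|\bi Z+\bi Z'-\bi c\|$.

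\emph{Case 1: $g\le p_*$.} Here $\E V\le2g$. Since $m=2g(1-g)+g^2-\|\bi v\|^2$,
$$s\ge2\sqrt2\,g(p_*-g)+\sqrt2\,(g^2-\|\bi v\|^2).$$

\emph{Case 2: $p_*<g\le1/2$.} Let $w=\|\bi v\|/g\in[0,1]$, and let $N$ be the number of nonzero vectors among $\bi Z,\bi Z'$. Given $\bi Z\ne\bi0$, the vector $\bi Z$ has mean $\bi v/g$ and total variance $1-w^2$. Therefore
$$\E(V^2\mid N=j)=(1-w^2)j+w^2(j-\gamma)^2,\qquad j=0,1,2.$$
Put $x=g/(1-g)$. The probabilities of $N=0,1,2$ are $(1-g)^2$ times $1,2x,x^2$, and
$$m=(1-g)^2\{(1-w^2)(2x+x^2)+2w^2x\}.$$
For positive $a_0,a_1,a_2$, apply $2V\le a_j+V^2/a_j$ on $\{N=j\}$. This gives
\begin{align}\label{Q}
2s\ge(1-g)^2\{(1-w^2)Q_0(x)+w^2Q_1(x)\},
\end{align}
where
\begin{align*}
Q_0(x)&=-a_0+2\Big(2\sqrt2-a_1-\frac1{a_1}\Big)x-\Big(a_2+\frac2{a_2}-2\sqrt2\Big)x^2,\\
Q_1(x)&=-a_0-\frac{\gamma^2}{a_0}+2\Big(2\sqrt2-a_1-\frac{(1-\gamma)^2}{a_1}\Big)x-\Big(a_2+\frac{(2-\gamma)^2}{a_2}\Big)x^2.
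\end{align*}
Both polynomials are concave, so on an interval they are smallest at an endpoint. Let $x_*=p_*/(1-p_*)=\sqrt2-1$.

For $p_*<g\le3/8$, that is, $x_*<x\le3/5$, take $(a_0,a_1,a_2)=(2/5,3/5,8/5)$. Then
\begin{align*}
Q_0(x)&=-\tfrac25+\big(4\sqrt2-\tfrac{68}{15}\big)x-\big(\tfrac{57}{20}-2\sqrt2\big)x^2,\\
Q_1(x)&=-\tfrac45+\big(4\sqrt2-\tfrac{12}5\big)x-\tfrac{16}5x^2=\tfrac{16}5(x-x_*)\big(\tfrac{\sqrt2+1}4-x\big).
\end{align*}
We have $Q_0(x_*)>0.06$, $Q_0(3/5)>0.26$ and $\frac{16}5\big(\frac{\sqrt2+1}4-\frac35\big)>0.01$.

For $3/8<g\le1/2$, that is, $3/5<x\le1$, take $(a_0,a_1,a_2)=(3/4,2/3,5/4)$. Then
\begin{align*}
Q_0(x)&=-\tfrac34+\big(4\sqrt2-\tfrac{13}3\big)x-\big(\tfrac{57}{20}-2\sqrt2\big)x^2,\\
Q_1(x)&=-\tfrac32+\big(4\sqrt2-\tfrac{73}{48}\big)x-\tfrac52x^2.
\end{align*}
We have $Q_0(3/5)>0.03$, $Q_0(1)>0.55$, $Q_1(3/5)>0.08$ and $Q_1(1)>0.13$.

In both ranges, $Q_0(x)\ge0.03$ and $Q_1(x)\ge0.01(x-x_*)\ge0.01(g-p_*)$. As $(1-g)^2\ge1/4$, (\ref{Q}) yields
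$$8s\ge0.03(1-w^2)+0.01w^2(g-p_*)\ge0.01\{(1-w^2)+(g-p_*)\}.$$
Since $g^2-\|\bi v\|^2=g^2(1-w^2)$, this completes the proof of (a).

\emph{Case 3: $g>1/2$.} Now $\bi c=2\bi v$ and $\E V^2=2(g-\|\bi v\|^2)$. By (\ref{mbounds}),
$$m^2-(g-\|\bi v\|^2)=(m-g)(m+g-1)\ge0.$$
Thus $(\E V^2)^{1/2}\le\sqrt2\,m\le\sqrt2$, and
$$s\ge(\E V^2)^{1/2}-\E V\ge\var(V)/3.$$
Because $0\le V\le3$, we also have $\var(V^2)\le36\,\var(V)$. The three terms in
$$V^2=\|\bi Z-\bi v\|^2+\|\bi Z'-\bi v\|^2+2\langle\bi Z-\bi v,\bi Z'-\bi v\rangle$$
are uncorrelated. If $\bi\Sigma$ is the covariance of $\bi Z$, it follows that
$$\var(V^2)\ge4\,\mathrm{tr}(\bi\Sigma^2)\ge4\langle\bi\Sigma\bi e,\bi e\rangle^2.$$
Combining these bounds proves (b).
\end{proof}

\begin{lemma}\label{twolayers}
Let $\bi Z_1,\bi Z_2$ be independent layers with parameters $(g_i,\bi v_i)$ and weights $m_i$, and put $\bi\xi_i=\bi Z_i/m_i$. Then $\E\|\bi\xi_i\|\le1$, and
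$$\E\|\bi\xi_1+\bi\xi_2-\bi c\|\le3/2$$
for a vector $\bi c$ that depends measurably on the parameters and satisfies $\|\bi c\|\le2$.
\end{lemma}
\begin{proof}
Let $q_i=m_i/(2g_i)\in[1/2,1)$ and $p_i=1-q_i$. The definition of $m_i$ gives $\|\bi v_i\|^2=g_i(2p_i-g_i)$, so $p_i\le g_i\le2p_i$. Consequently,
$$\rho_i:=\E\|\bi\xi_i\|=\frac1{2q_i}\le1,\qquad
\sigma_i^2:=\E\|\bi\xi_i-\E\bi\xi_i\|^2=\frac{1-2p_i+g_i}{4g_iq_i^2}\le\frac1{4p_iq_i}.$$
Label the layers so that $p_1\ge p_2$, and write $p,q,g,\bi v,m$ for the quantities with index $2$.

If $\rho_1+\rho_2\le3/2$, take $\bi c=\bi0$. If this fails and $p\ge1/3$, take $\bi c=\E\bi\xi_1+\E\bi\xi_2$. Then $\sigma_1^2+\sigma_2^2\le9/4$, and the Cauchy--Schwarz inequality gives the claim.

In the remaining case, $p<1/3$ and $\rho_1>3/2-\rho_2=1-p/(2q)$. Hence
$$\sigma_1^2\le\frac1{4p_1q_1}=1+\frac{(1-\rho_1)^2}{2\rho_1-1}\le1+\frac{p^2}{4q(q-p)}\le1+\frac{3p}8.$$
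Take $\bi c=\E\bi\xi_1+\bi v$ and $V=\|\bi\xi_1+\bi\xi_2-\bi c\|$. By independence,
\begin{align*}
\E(V^2\mid\bi Z_2=\bi0)&=\sigma_1^2+\|\bi v\|^2,\\
\E(V^2\mid\bi Z_2\ne\bi0)&=\sigma_1^2+\|\bi v\|^2+\frac1{m^2}-\frac{2\|\bi v\|^2}{gm}.
\end{align*}
Use $2V\le1+V^2$ on the first event and $2V\le1/m+mV^2$ on the second. With $\beta=1-g+gm=1-g+2qg^2\in[0,1]$, we get
$$2\E V\le1-g+\frac1q+\beta(\sigma_1^2+\|\bi v\|^2)-2\|\bi v\|^2\le1-g+\frac1q+\beta+\frac{3p}8-\|\bi v\|^2.$$
Since $1/q\le1+3p/2$,
$$2\E V-3\le\frac{15p}8-2g+2qg^2-g(2p-g).$$
For fixed $p$, the right side is convex in $g\in[p,2p]$. At $g=p$ it equals $-2p(p-1/4)^2\le0$, and at $g=2p$ it equals $p(8pq-17/8)<0$. Thus $\E V\le3/2$. All three choices of $\bi c$ have norm at most $2$, and they are explicit Borel functions of the parameters.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Translate so that $\bi0$ is a spatial median of $\bi X$. Let $\bi c_t$ and $s_t$ be given by Lemma \ref{onelayer} for $\bi Z_t$, and set both to zero when $g_t=0$. The integral $\bi c=\int_0^\infty\bi c_t\,dt$ exists because $\|\bi c_t\|\le2g_t$. By the triangle inequality,
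$$M(F)\le\E\|\bi X+\bi X'-\bi c\|\le\int_0^\infty\E\|\bi Z_t+\bi Z'_t-\bi c_t\|\,dt=\int_0^\infty(\sqrt2\,m_t-s_t)\,dt.$$
Together with (\ref{Ddec}), this gives
\begin{align}\label{gap}
\Delta(F)\ge\sqrt2\,\E K+\int_0^\infty s_t\,dt\ge0.
\end{align}

Next let $F\in\mathcal T$, translated so that $\bi X=B\bi b$. Then $P(B=B'=0)=1/2$. For every $\bi c$, splitting according to this event gives
$$\E\|\bi X+\bi X'-\bi c\|\ge\tfrac12\|\bi c\|+\E\|\bi X+\bi X'\|-\tfrac12\|\bi c\|=2p_*\|\bi b\|.$$
So $M(F)=2p_*\|\bi b\|$, while $D(F)=2p_*(1-p_*)\|\bi b\|=\sqrt2\,p_*\|\bi b\|$. Equality therefore holds on $\mathcal T$. Conversely, $\Delta(F)=0$ implies $F\in\mathcal T$ by (\ref{coupling}) below, which uses only (\ref{gap}) and Lemmas \ref{layers} and \ref{onelayer}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stable}]
The functional $\Delta$ is $(2+2\sqrt2)$-Lipschitz with respect to $W_1$ and vanishes on $\mathcal T$. This proves the lower bound. For the upper bound, let $\bi0$ be a spatial median of $\bi X$, write $\Delta=\Delta(F)$, and let $C$ denote absolute constants that may change from line to line.

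\emph{Step 1: layers with large $g_t$.} Let $\tau=\inf\{t\ge0:g_t\le2/5\}$, so that $g_\tau\le2/5$. We show that $\tau\le C\Delta$. We may assume $\tau>0$. It suffices to prove
\begin{align}\label{pointwise}
s_t+\E K/\tau\ge1/C\qquad\text{for }\tau/2\le t<\tau,
\end{align}
since we can then integrate over $t$ and apply (\ref{gap}).

Fix such a $t$. If $g_t\le1/2$, then (\ref{pointwise}) follows from Lemma \ref{onelayer}(a), because $g_t>2/5>p_*$. Suppose $g_t>1/2$, and let $I=1\{t<R\le\tau\}$. Then $\E I=g_t-g_\tau\ge1/10$. Put
$$\kappa=\E\big[II'(1-\langle\bi S,\bi S'\rangle^2)\big].$$
By (\ref{Kbound}), $\E K/\tau\ge\kappa/16$. By averaging over $\bi S'$ given $I'=1$, there is a unit vector $\bi e$ with $\E[I(1-\langle\bi S,\bi e\rangle^2)]\le10\kappa$.

For $|z|\le1$ and $|y|\le1/2$ we have $(z-y)^2\ge z^2-3/4$. Since $\|\bi v_t\|\le1/2$, and $\bi Z_t=\bi S$ when $I=1$,
$$\var\langle\bi Z_t,\bi e\rangle\ge\E\big[I(\langle\bi S,\bi e\rangle^2-3/4)\big]\ge\frac1{40}-10\kappa.$$
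Thus either $\kappa\ge1/800$, or this variance is at least $1/80$ and Lemma \ref{onelayer}(b) bounds $s_t$ from below. In both cases (\ref{pointwise}) holds.

\emph{Step 2: the radius.} For $t\ge\tau$ we can use Lemma \ref{onelayer}(a). By Step 1 and (\ref{gap}),
\begin{align}\label{allLayers}
\int_0^\infty\big\{g_t|g_t-p_*|+g_t^2-\|\bi v_t\|^2\big\}dt\le2\tau+800\Delta\le C\Delta.
\end{align}
Let $b=\inf\{t\ge0:g_t\le p_*/2\}$. We have $g_t>p_*/2$ for $t<b$, and $|g_t-p_*|\ge p_*/2$ for $t\ge b$. Therefore
$$\int_0^\infty\big|g_t-p_*1\{t<b\}\big|\,dt\le\frac2{p_*}\int_0^\infty g_t|g_t-p_*|\,dt\le C\Delta.$$
The left side is the $W_1$ distance between $R$ and $b$ times a Bernoulli$(p_*)$ variable. After enlarging the probability space if necessary, the quantile coupling gives a Bernoulli$(p_*)$ variable $B$ with $\E|R-bB|\le C\Delta$. So $\widetilde{\bi X}=bB\bi S$ satisfies $\E\|\bi X-\widetilde{\bi X}\|\le C\Delta$.

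\emph{Step 3: the direction.} Let $L(\bi x,\bi y)=\|\bi x-\bi y\|-\big|\|\bi x\|-\|\bi y\|\big|$. Then
$$L(\bi X,\bi X')=K+\min(R,R')(1-\langle\bi S,\bi S'\rangle).$$
By (\ref{gap}) and (\ref{allLayers}),
$$\E L(\bi X,\bi X')=\E K+\int_0^\infty(g_t^2-\|\bi v_t\|^2)\,dt\le C\Delta.$$
Let $(\bi X',B')$ be an independent copy of $(\bi X,B)$. Since $L$ is $2$-Lipschitz in each argument,
$$b\,\E\big[BB'\|\bi S-\bi S'\|\big]=\E L(\widetilde{\bi X},\widetilde{\bi X}')\le C\Delta.$$
By averaging over $\bi S'$ given $B'=1$, there is a unit vector $\bi e$ with $b\,\E[B\|\bi S-\bi e\|]\le C\Delta$. Combined with Step 2, this gives
\begin{align}\label{coupling}
\E\|\bi X-bB\bi e\|\le C\Delta.
\end{align}
The distribution of $bB\bi e$ belongs to $\mathcal T$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{two}]
Let $\bi X_1$ and $\bi X_2$ be independent translates of $\bi X$ and $-\bi Y$, each with spatial median $\bi0$. Write $D_1=D(F)$ and $D_2=D(G)$. The asserted bound is equivalent to
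\begin{align}\label{twoform}
\min_{\bi c}\E\|\bi X_1+\bi X_2-\bi c\|\le\max(D_1,D_2)+\tfrac12\min(D_1,D_2).
\end{align}
Let $\bi Z_{i,t}$ and $m_{i,t}$ be the layers and weights of $\bi X_i$. By Lemma \ref{layers}, $\ell_i=\int_0^\infty m_{i,t}\,dt\le D_i$. By (\ref{mbounds}), the map $t\mapsto\int_0^tm_{i,r}\,dr$ is a strictly increasing, absolutely continuous bijection from $[0,\operatorname{ess\,sup}\|\bi X_i\|)$ onto $[0,\ell_i)$. Denote its inverse by $t_i(u)$. A change of variables gives, almost surely,
$$\bi X_i=\int_0^{\ell_i}\bi\xi_i(u)\,du,\qquad\bi\xi_i(u)=\bi Z_{i,t_i(u)}/m_{i,t_i(u)}.$$
By symmetry we may assume $\ell_1\ge\ell_2$. For $u<\ell_2$, let $\bi c(u)$ be the vector given by Lemma \ref{twolayers} for $\bi\xi_1(u)$ and $\bi\xi_2(u)$, and put $\bi c=\int_0^{\ell_2}\bi c(u)\,du$. Then
\begin{align*}
\E\|\bi X_1+\bi X_2-\bi c\|&\le\int_0^{\ell_2}\E\|\bi\xi_1(u)+\bi\xi_2(u)-\bi c(u)\|\,du+\int_{\ell_2}^{\ell_1}\E\|\bi\xi_1(u)\|\,du\\
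&\le\tfrac32\ell_2+(\ell_1-\ell_2)=\ell_1+\tfrac12\ell_2.
\end{align*}
Since $\ell_1\le\max(D_1,D_2)$ and $\ell_2\le\min(D_1,D_2)$, this proves (\ref{twoform}).

For sharpness, fix $D_1\ge D_2\ge0$, a unit vector $\bi e$ and $\eta\in(0,1/2)$. Let $\bi X=\pm D_1\bi e$ with equal probabilities. Let $\bi Y=y\bi e$ with probability $\eta$ and $\bi Y=\bi0$ otherwise, where $y=D_2/\{2\eta(1-\eta)\}$. The Gini mean differences are $D_1$ and $D_2$. For every $\bi c$,
$$\E\|\bi X-\bi Y-\bi c\|\ge(1-\eta)\max(D_1,\|\bi c\|)+\eta(y-\|\bi c\|)\ge(1-2\eta)D_1+\eta y.$$
The right side tends to $D_1+D_2/2$ as $\eta\to0$, so (\ref{twoform}) cannot be improved.
\end{proof}

\end{document}
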